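# PRIOR DISTRIBUTIONS BEHIND THE UNIFORM PROCESS AND OTHER NON-EXCHANGEABLE PREDICTION RULES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform process and the powered Chinese restaurant process modify the prediction rule of the Dirichlet process. They lose exchangeability, and with it the random distribution supplied by de Finetti's theorem. We show that such a distribution can often be recovered exactly. We study rules that give weight $f(j)>0$ to a cluster of size $j$ and weight $\theta+\alpha K$ to a new cluster, where $K$ is the number of clusters, $\theta>0$ and $\alpha\ge0$. For three classes of weights, which together contain $f(j)=j^r$ for $0\le r\le2$ and for all integers $r\ge3$, we construct one random measure $W$ such that the first $n$ observations, put in random order, have law $\mathrm E[W^{\otimes n}]/n!$ for every $n$. The shuffled sample therefore comes from a species sampling model, with a prior that depends on $n$. This fails for $r<0$ when $n\ge3$ and $\theta$ is large. We also classify the rules of this family whose observations, in their original order, can be drawn at Poisson times from a randomly evolving distribution. They are exactly those for which $f+\alpha$ extends to a Bernstein function. The evolving prior is then unique, and the posterior of its current state is explicit.

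Keywords: Prediction Rules, Uniform Process, Exchangeability, Species Sampling, Bernstein Functions

## 1 Introduction

A Bayesian model for clustering can be specified by a prior for an unknown distribution, or by a rule that assigns each new observation to a cluster. For the Dirichlet process both descriptions are available, and they are linked by the conjugacy theorem of Ferguson (1973). Pitman (1996) developed this correspondence for species sampling models, in which observations are drawn independently from a random distribution whose atoms have independent, identically distributed locations. By the theorem of Kingman (1978), these models account for all exchangeable partitions of the positive integers.

The prediction rule is the easier object to modify. Dicker and Jensen (2008) considered rules in which a cluster of size $j$ has a general weight $f(j)$. They concentrated on the uniform process $f\equiv1$, which removes the preference for large clusters; see also Wallach *et al.* (2010). Powers $f(j)=j^r$ were later used by Lu *et al.* (2018) and Poux-Médard *et al.* (2021).

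The known structural results for such rules are restrictive. Exchangeability forces the weights to be linear (Lee *et al.*, 2013). Lee and Sang (2022) showed that no infinitely exchangeable partition of product form prefers balanced clusters, and identified those that are neutral. Nonlinear rules have accordingly been used without a prior for an underlying distribution. This leaves two questions:

1. If the order of the observations is discarded, is the result a sample from a random distribution?

2. If the order is kept, is the rule the predictive distribution for a population that changes over time, and what is the posterior?

The first question is not settled by symmetry, since a finite exchangeable sequence need not be a mixture of independent samples (Diaconis and Freedman, 1980). We show that the answer is nevertheless yes, at every sample size, for the uniform process and for three classes of nonlinear weights. For the second question we give a necessary and sufficient condition within the family of rules described in Section 2. The two answers differ: for $f(j)=j^r$ with $1<r\le2$, the first is yes and the second is no.

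The closest earlier construction is that of Di Benedetto *et al.* (2021), who obtain non-exchangeable partitions by Poisson sampling from a growing random measure. They begin with the measure, and their predictions involve latent arrival times. We begin with a rule based on counts alone and determine whether a measure exists.

We treat shuffled samples in Section 3 and ordered samples in Section 4, and close with a short discussion. The main proofs are in the appendices.

## 2 Prediction Rules with Nonlinear Weights

Fix a nonatomic probability measure $\nu$ on a Polish space $S$, constants $\theta>0$ and $\alpha\ge0$, and positive weights $f(1),f(2),\ldots$. Suppose that $X_1,\ldots,X_n$ take $K$ distinct values $\tilde X_1,\ldots,\tilde X_K$, with multiplicities $n_1,\ldots,n_K$. The next observation is drawn according to

$$
\Pr(X_{n+1}\in\cdot\mid X_1,\ldots,X_n)=\frac1{D_n}\Big(\sum_{k=1}^Kf(n_k)\,\delta_{\tilde X_k}+(\theta+\alpha K)\,\nu\Big).\tag{1}
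$$

We write

$$
\varphi(j)=f(j)+\alpha,\quad\varphi(0)=0,\qquad c(j)=\prod_{i=1}^{j-1}f(i),\qquad a_K=\prod_{k=0}^{K-1}(\theta+\alpha k).
$$

The normalizing constant is then $D_n=\theta+\sum_k\varphi(n_k)$. The partition $\Pi_n$ of $\{1,\ldots,n\}$ formed by the ties satisfies

$$
\Pr(\Pi_n=\pi)=\frac{a_K\prod_kc(n_k)}{D_0D_1\cdots D_{n-1}}.\tag{2}
$$

### 2.1 Linear, uniform and powered rules

The choice $f(j)=j-\alpha$ with $\alpha<1$ gives the Pitman-Yor process, and the Dirichlet process when $\alpha=0$. With $\alpha=0$, the choice $f\equiv1$ gives the uniform process and $f(j)=j^r$ gives the powered process.

The order of the observations enters (2) only through the denominator. Exchanging the last two terms of a sequence $x,\ldots,x,y$ shows that exchangeability requires $\varphi(j+1)=\varphi(j)+\varphi(1)$ for every $j$.

### 2.2 Three classes of weights

A Bernstein function has the form

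$$
\Phi(s)=q+ds+\int_{(0,\infty)}(1-e^{-sh})\,L(dh),\qquad q,d\ge0,\quad\int(1\wedge h)\,L(dh)<\infty,
$$

where $L$ is a positive measure. It is the Laplace exponent of a subordinator $\xi$ that is sent to $+\infty$ at rate $q$, so that $\mathrm Ee^{-s\xi_t}=e^{-t\Phi(s)}$ for $s>0$. We use the following classes of weights.

**Type A.** $f(j)=\Phi(j-1)$ for a Bernstein function with $\Phi(0)>0$.

**Type B.** $f(j)=\Psi(j)$, where $\Psi(1)>0$ and

$$
\Psi(s)=-q+bs+\sigma^2s^2+\int_{(0,\infty)}\big(e^{-sh}-1+sh\,1_{\{h<1\}}\big)\,L(dh),
$$

with $q\ge0$, $b,\sigma\in\mathbb R$ and $\int(1\wedge h^2)\,L(dh)<\infty$. These are Laplace exponents of possibly killed Lévy processes without positive jumps. By convexity, $\Psi>0$ on $[1,\infty)$.

**Type C.** $f(j)=\gamma\,j(j+b_1)\cdots(j+b_d)$, with $\gamma>0$ and all $b_i\ge0$.

The weight $j^r$ is of type A for $0\le r\le1$, of type B for $1\le r\le2$, and of type C for positive integers $r$.

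Throughout, $\varepsilon,\varepsilon_0,\varepsilon_1,\ldots$ are independent standard exponential variables. For $k\ge0$, we let $Z_k$ denote $\alpha$ times a $\mathrm{Gamma}(\theta/\alpha+k,1)$ variable if $\alpha>0$, and the constant $\theta$ if $\alpha=0$.

## 3 Prior Distributions for Shuffled Samples

The *shuffled sample* is obtained by applying an independent uniform permutation to $X_1,\ldots,X_n$. Shuffling amounts to placing a uniform prior on an unknown order of arrival. It changes neither the number of clusters nor their sizes. We write $p(n_1,\ldots,n_K)$ for the probability that the shuffled sample induces a given partition with these cluster sizes.

**Theorem 3.1.** *Let $\theta>0$ and $\alpha\ge0$, and let $f$ be of type A, B or C. There is a random finite measure $W=\sum_lW_l\delta_{Y_l}$, whose locations $Y_l$ are independent draws from $\nu$ and are independent of the weights, such that for every $n$ the shuffled sample has law*

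$$
\frac1{n!}\,\mathrm E\big[W^{\otimes n}\big].\tag{3}
$$

*The law of $W$ is unique, and its total mass $|W|$ is standard exponential. In particular, the shuffled sample is conditionally independent and identically distributed from $W/|W|$, when the law of $W$ is reweighted by $|W|^n/n!$.*

The proof is in Appendix A. The prior depends on $n$ through the reweighting, and we do not assert that the shuffled laws are consistent in $n$. Each of them, however, extends to an infinite exchangeable sequence.

### 3.1 Construction of the random measure

Define $G_0=1$ and

$$
G_j(t)=\Pr\Big(\frac{\varepsilon_1}{f(1)}+\cdots+\frac{\varepsilon_j}{f(j)}\le t\Big).
$$

The construction rests on the following positivity result, which is proved in Appendix B.

**Lemma 3.2.** *Let $f$ be of type A, B or C. There are nonnegative random variables $V_t$, $t>0$, and a measure $\mu$ on $(0,1]$ such that*

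$$
\mathrm EV_t^{\,j}=j!\,G_j(t),\qquad\int y^j\,\mu(dy)=\frac1{f(j)},\qquad j\ge1.
$$

These moments determine the law of $V_t$, which is therefore weakly continuous in $t$. Let $\eta_t$ be the mixture of the laws of $V_s$ over $s=\min(t,\varepsilon/\alpha)$, where $s=t$ if $\alpha=0$. The weights of $W$ are generated as follows.

1. Draw $\tau$ from the exponential distribution with rate $\theta$, and independently draw $Z_1$.
2. Given these, draw $W_0$ from $\eta_\tau$.
3. Independently of $W_0$, let $W_1,W_2,\ldots$ be the points of a Poisson process on $(0,\infty)$. Its intensity is $Z_1$ times the image of $\eta_\tau\otimes\mu$ under $(x,y)\mapsto xy$.

### 3.2 The uniform prediction rule

For $f\equiv1$ and $\alpha=0$ we have $V_t=\min(t,\varepsilon)$ and $\mu=\delta_1$. The construction then takes a simple form.

**Corollary 3.3.** *For the uniform process,*

$$
W=\sum_{l=0}^M\min(\tau,\varepsilon_l)\,\delta_{Y_l},\qquad M\sim\mathrm{Poisson}(\theta),
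$$

*with all variables independent. Consequently,*

$$
p(n_1,\ldots,n_K)=\frac{\theta^{K-1}(\theta+K)}{n!}\,\mathrm E\prod_{k=1}^K\min(\tau,\varepsilon_k)^{n_k}.\tag{4}
$$

For each $t>0$, the moments of $\min(t,\varepsilon)$ are strictly log-convex. Conditioning on $\tau$ in (4) therefore gives

$$
p(n_1+1,n_2,\ldots)>p(n_1,n_2+1,\ldots)\qquad\text{whenever }n_1>n_2.
$$

Thus, given the partition of the other items, an item in a shuffled sample is strictly more likely to belong to a larger cluster than to a smaller one. The "rich-get-richer" property returns when the order is averaged out.

### 3.3 The powered prediction rule

Theorem 3.1 applies to $j^r$ for $0\le r\le2$ and for $r=3,4,\ldots$. The next result shows that the lower endpoint, which is the uniform process, is sharp.

**Proposition 3.4.** *Suppose that $f(j)<f(j-1)$ for some $j\ge2$, and fix $\alpha\ge0$ and $n\ge j+1$. For all sufficiently large $\theta$, the shuffled partition of $n$ items is not the restriction of an infinite exchangeable partition.*

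*Proof.* Let $s_i$ be the probability that the first $i$ shuffled items lie in one cluster. As $\theta\to\infty$, the probability (2) is asymptotic to $\theta^{K-n}\prod_kc(n_k)$, and so $s_i\sim\theta^{1-i}c(i)$. Hence $s_{j-1}s_{j+1}/s_j^2\to f(j)/f(j-1)<1$.

In an infinite exchangeable partition, $s_i$ is the $(i-1)$-th moment of the limiting frequency of the first cluster. The Cauchy-Schwarz inequality then gives $s_j^2\le s_{j-1}s_{j+1}$. ∎

## 4 Prior Distributions for Ordered Samples

Let $(P_v)_{v>0}$ be a jointly measurable process of random probability measures on $S$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of an independent Poisson process of unit rate. We call $(P_v)$ a *dynamic prior* for the rule (1) if conditionally independent observations

$$
X_i\sim P_{\Gamma_i},\qquad i=1,2,\ldots,
$$

follow that rule. In such a model the population evolves without being affected by the observations, and any apparent reinforcement comes from learning about it. De Finetti's theorem concerns the case in which $P_v$ does not depend on $v$.

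**Theorem 4.1.** *For any $\theta>0$, $\alpha\ge0$ and positive weights $f$, the following are equivalent.*

*(a) The sequence $f(j)+\alpha$, $j\ge1$, is the restriction of a Bernstein function.*

*(b) The rule (1) has a dynamic prior.*

*(c) For all $N\ge n$ there is a random partition of $\{1,\ldots,N\}$ whose restriction to an independent uniform subset of size $n$, relabelled in increasing order, has the law of $\Pi_n$.*

*When these conditions hold, the law of the random measure $dv\,P_v(dx)$ is unique.*

Condition (c) places no restriction on the law of the larger partition. A rule that fails (a) therefore cannot describe random subsamples of arbitrarily large ordered data sets. This condition is modelled on the characterization of Cox processes by thinning (Mecke, 1968). Bernstein functions also appear in Kingman's (1964) characterization of the renewal processes that are Cox processes.

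Condition (a) says that

$$
f(j)+\alpha=\int_{[0,1]}(1+y+\cdots+y^{j-1})\,\kappa(dy)\tag{5}
$$

for a finite measure $\kappa$. When $\alpha=0$, the point masses at $1$ and at $0$ give the Dirichlet process and the uniform process. The powered rule has a dynamic prior if and only if $0\le r\le1$.

Under (a) the weight $f$ is of type A, as one sees by shifting the argument of the Bernstein function by one and subtracting $\alpha$. Appendix B then supplies a positive variable $R$ with $\mathrm ER^j=c(j+1)$. The measure $\rho(dx)=x^{-1}\Pr(R\in dx)$ satisfies

$$
\int x^j\rho(dx)=c(j),\qquad j\ge1,\tag{6}
$$

and it determines the posterior.

**Theorem 4.2.** *Assume (a) and let $n\ge1$. Given $X_1,\ldots,X_n$, the current distribution $P_{\Gamma_n}$ has the law of the normalization of*

$$
\sum_{k=1}^KJ_k\,\delta_{\tilde X_k}+\Xi.\tag{7}
$$

*Here $J_1,\ldots,J_K,\Xi$ are independent, and $J_k$ has law $x^{n_k}\rho(dx)/c(n_k)$. Given $Z_K$, the weights and locations of the atoms of the discrete measure $\Xi$ form a Poisson process with intensity $Z_K\,\rho\otimes\nu$.*

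Both theorems are proved in Appendix C. The posterior (7) does not depend on the order of the observations, although their probability (2) does. It resembles the posterior for normalized random measures found by James *et al.* (2009), and we use a similar Poisson calculation.

### 4.1 The Dirichlet and Pitman-Yor prediction rules

For $f(j)=j-\alpha$ we have $\rho(dx)=x^{-1-\alpha}e^{-x}dx/\Gamma(1-\alpha)$, and $J_k$ is $\mathrm{Gamma}(n_k-\alpha,1)$. Theorem 4.2 reduces to the posteriors of Ferguson (1973) and Pitman (1996).

### 4.2 The uniform prediction rule

For the uniform process $\rho=\delta_1$, and $P_v$ is uniform on a growing finite set. The set starts with $\max(1,\mathrm{Poisson}(\theta))$ draws from $\nu$. While it has $m$ elements, a further draw is added at rate $\theta/m$.

The analogue of Ferguson's theorem is equally simple. Given the data, $P_{\Gamma_n}$ is uniform on the $K$ observed values together with a $\mathrm{Poisson}(\theta)$ number of new draws from $\nu$.

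## 5 Discussion

The uniform process has an exact Bayesian interpretation whether or not the order of the data is retained. With the order, it is the predictive rule for a population of equally common types to which new types are added. Without the order, it is a species sampling model at each sample size, and it favours larger clusters. A mixture model that uses any rule covered by Theorem 3.1, with a uniform prior on the order, has exactly the same posterior for the partition as the corresponding species sampling mixture.

The classification in Theorem 4.1 is complete for rules of the form (1), whereas Theorem 3.1 gives only sufficient conditions. In particular, we have not settled the shuffled powered rule for non-integer $r>2$. We conjecture that $j!\,G_j(t)$ is a Stieltjes moment sequence whenever $1/f(j)=\int y^j\mu(dy)$ for a measure $\mu$ on $(0,1]$. This would extend Theorem 3.1 to every $r\ge0$.

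## A Proof of Theorem 3.1

We embed the rule in continuous time, following the method of Athreya and Karlin (1968). Put $T_0=0$ and, given the observations, let the gaps $T_{i+1}-T_i$ be independent exponential variables with rates $D_i$. For a family $u_A=(u_i)_{i\in A}$ of times in $(0,t]$, define

$$
e_t(u_A)=\exp\Big(-\int_0^t\varphi\big(\#\{i\in A:u_i\le s\}\big)\,ds\Big).
$$

Let $\pi=\{A_1,\ldots,A_K\}$ have cluster sizes $n_1,\ldots,n_K$, and let $0<u_1<\cdots<u_n\le t$. Multiplying (2) by the exponential densities gives

$$
\Pr(\Pi_n=\pi,\ T_1\in du_1,\ldots,T_n\in du_n,\ T_{n+1}>t)=a_Ke^{-\theta t}\prod_kc(n_k)\,e_t(u_{A_k})\,du.\tag{8}
$$

Given the partition and the times, the distinct values are independent draws from $\nu$. Only finitely many arrivals appear in (8), so it holds even if $\sup_iT_i<\infty$.

Let $B_s$ be the pure birth process with $B_0=1$ and rate $f(j)$ in state $j$. Then $G_j'(s)=f(j)\Pr(B_s=j)$. Order $j$ times in $(0,t]$, and let $s$ be the distance from the first of them to $t$. Then $c(j)e_t(u)$ is $e^{-\alpha s}$ times the density of a path of $B$ of duration $s$ that jumps at the other $j-1$ times. Hence

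$$
\int_{(0,t]^j}c(j)\,e_t(u)\,du=j!\int_0^te^{-\alpha s}\Pr(B_s=j)\,ds=\frac{m_j(t)}{f(j)},\tag{9}
$$

where $m_j(t)=j!\,\mathrm EG_j(\min(t,\varepsilon/\alpha))$. By Lemma 3.2, $m_j(t)$ is the $j$-th moment of $\eta_t$.

Since $T_{n+1}-T_n$ has conditional mean $1/D_n$,

$$
\Pr(\Pi_n=\pi)=D_n\int_0^\infty\Pr(\Pi_n=\pi,\ T_n\le t<T_{n+1})\,dt.
$$

We average this identity over the $n!$ relabellings of $\pi$. The factor $D_n$ is the same for all of them, and the ordered regions of integration in (8) combine into the cube $(0,t]^n$. By (9),

$$
n!\,p(n_1,\ldots,n_K)=a_K\Big(\theta+\alpha K+\sum_kf(n_k)\Big)\int_0^\infty e^{-\theta t}\prod_k\frac{m_{n_k}(t)}{f(n_k)}\,dt.\tag{10}
$$

Now consider the weights constructed in Section 3.1, given $\tau=t$ and $Z_1=z$. The Poisson intensity has $j$-th moment $z\,m_j(t)/f(j)$, so the weights have a finite sum. In a sum over distinct indices $l_1,\ldots,l_K$, either no index is zero or exactly one is. The factorial moment formula for Poisson processes therefore gives

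$$
\mathrm E\Big[\sum_{l_1,\ldots,l_K\text{ distinct}}\ \prod_kW_{l_k}^{n_k}\ \Big|\ \tau=t,\ Z_1=z\Big]=\Big(z^K+z^{K-1}\sum_kf(n_k)\Big)\prod_k\frac{m_{n_k}(t)}{f(n_k)}.
$$

We have $\mathrm EZ_1^k=a_{k+1}/\theta$, and $\tau$ has density $\theta e^{-\theta t}$. The unconditional expectation is thus the right side of (10). Decomposing $W^{\otimes n}$ according to the pattern of ties proves (3).

Taking total masses in (3) gives $\mathrm E|W|^n=n!$ for all $n$, so $|W|$ is standard exponential. Finally, (3) specifies all joint moments of the masses that $W$ assigns to Borel sets. These masses are bounded by $|W|$, so the moments determine their joint law. ∎

## B Proof of Lemma 3.2

### B.1 Weights of type A

Let $\xi$ be a possibly killed subordinator with exponent $\Phi$. For $u_1,\ldots,u_j\in(0,t]$, put $N(s)=\#\{i:u_i\le s\}$. Then

$$
\mathrm E\prod_{i=1}^je^{-\xi_{t-u_i}}=\exp\Big(-\int_0^t\Phi(N(s))\,1_{\{N(s)>0\}}\,ds\Big).\tag{11}
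$$

To see this, order the times and put $u_{j+1}=t$. The increment of $\xi$ between $t-u_{i+1}$ and $t-u_i$ occurs in exactly $i$ factors, and (11) follows from independence of increments.

We also use the following result of Bertoin and Yor (2001), in the form given by Patie and Savov (2018). For each nonzero Bernstein function $\Phi$ there is a positive variable $R_0$ with $\mathrm ER_0^s=\Phi(s)\,\mathrm ER_0^{s-1}<\infty$ for all $s>0$.

Suppose now that $f(j)=\Phi(j-1)$ with $q=\Phi(0)>0$. Letting $s\downarrow0$ gives $\mathrm ER_0^{-1}=1/q$. A variable $R$ with law $qx^{-1}\Pr(R_0\in dx)$ then satisfies

$$
\mathrm ER^j=\Phi(0)\cdots\Phi(j-1)=c(j+1).
$$

Take $\xi$ independent of $R$, with exponent $\Phi-q$, and put $I_t=\int_0^te^{-\xi_s}ds$. Integrating over the jump times of $B$ and applying (11) gives

$$
j!\,\Pr(B_t=j+1)=c(j+1)\int_{(0,t]^j}e^{-\int_0^t\Phi(N(s))\,ds}\,du=e^{-qt}\,\mathrm E(RI_t)^j.
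$$

The rates grow at most linearly, so $B$ does not explode. Dividing by $j!$ and summing over $j\ge0$ shows that $e^{x-qt}\Pr(RI_t\in dx)$ is a probability measure. If $\tilde R_t$ has this law, then $B_t-1$ is mixed Poisson with mean $\tilde R_t$.

Now $G_j(t)=\Pr(B_t-1\ge j)$, and

$$
j!\,\Pr(\mathrm{Poisson}(x)\ge j)=\int_0^xjs^{j-1}e^{-s}\,ds=\mathrm E\min(x,\varepsilon)^j.
$$

We may therefore take

$$
V_t=\min(\tilde R_t,\varepsilon),\qquad\mu(dy)=y^{-1}\int_0^\infty e^{-qs}\Pr(e^{-\xi_s}\in dy)\,ds.
$$

### B.2 A finite duality

For types B and C we show that $G_j(t)=\mathrm E\beta_t^{\,j}$ for a variable $\beta_t$ in $[0,1]$. Then $V_t=\varepsilon\beta_t$, with $\varepsilon$ independent of $\beta_t$, has the required moments.

Put $f(0)=0$ and $\nabla f(l)=f(l)-f(l+1)$. Write $(k)_j=k(k-1)\cdots(k-j+1)$. Fix $N$ and define a matrix on $\{0,\ldots,N\}$ by

$$
Q(k,l)=\frac{N-k}{k+1}\binom{k+1}{l}\nabla^{k+1-l}f(l),\qquad k<N,\quad0\le l\le k+1,
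$$

with all other entries zero. For type B this is a finite version of the skip-free generators of Miclo *et al.* (2022), and the argument below is modelled on the duality between the Moran model and the coalescent.

For every sequence $f$,

$$
\sum_{l=0}^m\binom ml\nabla^{m-l}f(l)\,(l)_j=(m)_j\,f(j).
$$

When $f(l)=y^l$ this is the formula for the factorial moments of a binomial distribution, and the general case follows by linearity. Apply it with $m=k+1$, and set $d_j(k)=(k)_j/(N)_j$. Since $d_{j-1}(k)-d_j(k)=(N-k)(k)_{j-1}/(N)_j$, we obtain

$$
Qd_0=0,\qquad Qd_j=f(j)(d_{j-1}-d_j),\quad1\le j\le N.\tag{12}
$$

The functions $G_j$ satisfy $G_j'=f(j)(G_{j-1}-G_j)$ and $G_j(0)=d_j(0)$. With $p_k(t)=e^{tQ}(0,k)$, it follows that

$$
G_j(t)=\sum_{k=0}^Np_k(t)\,d_j(k),\qquad0\le j\le N.
$$

It now suffices to prove that $p_k(t)\ge0$. In that case $\sum_kp_k(t)\delta_{k/N}$ is a probability measure on $[0,1]$. Since $\sup_k|d_j(k)-(k/N)^j|\to0$, any weak limit of these measures as $N\to\infty$ has moments $G_j(t)$.

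### B.3 Weights of type B

For $l\ge0$ we have $f(l)=\Psi(l)+q1_{\{l=0\}}$. Hence, for $m\ge2$,

$$
\nabla^mf(l)=q1_{\{l=0\}}+2\sigma^21_{\{m=2\}}+\int e^{-lh}(1-e^{-h})^m\,L(dh)\ge0.
$$

This shows that $Q(k,l)\ge0$ for $l<k$. Also $Q(k,k+1)>0$, and the rows sum to zero by (12). Thus $Q$ is a Markov generator, and $p_k(t)\ge0$.

For $s$ beyond the largest zero of $\Psi$, we have $1/\Psi(s)=\int_0^\infty e^{-sh}g(h)\,dh$, where $g\ge0$ is the $q$-scale function of the Lévy process (Kyprianou, 2014, Theorem 8.1; the case of a pure drift is elementary). That zero is less than one. We take $\mu$ to be the image of $g(h)\,dh$ under $h\mapsto e^{-h}$.

### B.4 Weights of type C

Here $Q$ need not be a Markov generator, and we use total positivity instead. Define bidiagonal matrices $U$ and $\Theta$ by

$$
Ug(k)=(N-k)\big(g(k)-g(k+1)\big),\qquad\Theta g(k)=k\big(g(k)-g(k-1)\big).
$$

Both annihilate $d_0$. For $j\ge1$ they satisfy $\Theta d_j=jd_j$ and $-Ud_j=j(d_{j-1}-d_j)$. The $d_j$ form a basis, so (12) gives

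$$
-Q=\gamma\,U(\Theta+b_1)\cdots(\Theta+b_d).
$$

Conjugation by the diagonal matrix with entries $(-1)^k$ turns each factor into a nonnegative bidiagonal matrix. It therefore turns $-Q$ into a totally nonnegative matrix, that is, one whose minors are all nonnegative.

The Gantmacher-Krein theorem states that such a matrix has real nonnegative eigenvalues. It also states that they are weakly interlaced by the eigenvalues of the submatrix obtained by deleting the first row and column (Pinkus, 2010, Chapter 5; the weak form follows because strictly totally positive matrices are dense).

Let $\chi_k(\lambda)$ be the determinant of $\lambda I-Q$ restricted to $\{k,\ldots,N\}$, and put $\chi_{N+1}=1$. By interlacing, $\chi_{k+1}/\chi_k$ is the product of one factor $1/(\lambda+x)$ with $x\ge0$ and factors of the form

$$
\frac{\lambda+x'}{\lambda+x}=1+\frac{x'-x}{\lambda+x},\qquad x'\ge x\ge0.
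$$

It is therefore the Laplace transform of a positive measure. Since $Q(k,l)=0$ for $l>k+1$, Cramer's rule gives, for $\lambda>0$,

$$
\int_0^\infty e^{-\lambda t}p_k(t)\,dt=(\lambda I-Q)^{-1}(0,k)=\prod_{l=0}^{k-1}Q(l,l+1)\ \prod_{l=0}^k\frac{\chi_{l+1}(\lambda)}{\chi_l(\lambda)}.
$$

The entries $Q(l,l+1)$ are positive, so the continuous function $p_k$ is nonnegative.

Finally, we take $\mu$ to be $1/\gamma$ times the multiplicative convolution of the measures $y^{b-1}dy$ on $(0,1]$, for $b=0,b_1,\ldots,b_d$. ∎

## C Proof of Theorems 4.1 and 4.2

### C.1 Construction of the dynamic prior

Assume (a). Let $\xi$ be a possibly killed subordinator whose exponent agrees with $\varphi$ on the positive integers. Fix $t>0$, and let $\mathcal M_t$ be the image of $\rho(dx)\otimes\mathrm{law}(\xi)$ under

$$
w(s)=x\,e^{-\xi_{t-s}},\qquad0<s\le t.
$$

These paths are nondecreasing and left-continuous, and $w(t)=x$. By (11), for nonempty $A$ and $g\ge0$,

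$$
\int g(w(t))\prod_{i\in A}w(u_i)\,\mathcal M_t(dw)=e_t(u_A)\int g(x)\,x^{|A|}\rho(dx).\tag{13}
$$

Write $\|w\|=\int_0^tw(s)\,ds$. We expand the exponential and use (6), (9), (13) and the non-explosion of $B$ to get

$$
b_t:=\int\big(e^{\|w\|}-1\big)\,\mathcal M_t(dw)=\sum_{j\ge1}\int_0^te^{-\alpha s}\Pr(B_s=j)\,ds=\int_0^te^{-\alpha s}\,ds.
$$

Put $Z=e^{\alpha t}Z_0$. For $g\ge0$,

$$
\mathrm E\big[Z^Ke^{-Zb_t}g(Z)\big]=a_Ke^{-\theta t}\,\mathrm Eg(Z_K).\tag{14}
$$

This is immediate when $\alpha=0$. When $\alpha>0$ it follows from the gamma density, because $e^{-\alpha t}/\alpha+b_t=1/\alpha$.

Given $Z$, let $\{(w_l,Y_l)\}$ be a Poisson process with intensity $Ze^{\|w\|}\mathcal M_t(dw)\,\nu(dy)$. Set

$$
\Lambda_s=\sum_lw_l(s)\,\delta_{Y_l},\qquad H(s)=\int_0^s|\Lambda_u|\,du.
$$

Then $H(t)<\infty$ almost surely, since $\int(1-e^{-\|w\|})\,e^{\|w\|}\,d\mathcal M_t=b_t<\infty$.

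Given $\Lambda$, draw a Poisson process on $(0,t]\times S$ with intensity $ds\,\Lambda_s(dy)$. Consider the event that it has exactly $n$ points, at times $u_1<\cdots<u_n$, with tie pattern $\pi$ and distinct values in $dx_1,\ldots,dx_K$. The density of this event in the times, weighted by a functional $h(\Lambda_t)\ge0$, is

$$
\mathrm E\Big[h(\Lambda_t)\,e^{-H(t)}\sum_{l_1,\ldots,l_K\text{ distinct}}\ \prod_k1_{\{Y_{l_k}\in dx_k\}}\prod_{i\in A_k}w_{l_k}(u_i)\Big].\tag{15}
$$

We evaluate (15) by the multivariate Mecke formula (Last and Penrose, 2017, Chapter 4). It replaces the selected points by points added to the process and integrated against its intensity.

For each added path, the factor $e^{-\|w\|}$ from $e^{-H(t)}$ cancels the factor $e^{\|w\|}$ in the intensity, and (13) applies. For the remaining process, the weight $e^{-\sum_l\|w_l\|}$ has conditional mean $e^{-Zb_t}$ and changes the intensity to $Z\mathcal M_t\otimes\nu$. The pairs $(w_l(t),Y_l)$ then have intensity $Z\rho\otimes\nu$. Using (14), we find that (15) equals

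$$
a_Ke^{-\theta t}\prod_k\big[c(n_k)\,e_t(u_{A_k})\,\nu(dx_k)\big]\cdot\mathrm Eh\Big(\sum_kJ_k\delta_{x_k}+\Xi\Big),\tag{16}
$$

with $J_k$ and $\Xi$ as in Theorem 4.2.

For $h=1$, expression (16) agrees with (8) for every $n\ge0$. Thus $\{(T_i,X_i):T_i\le t\}$ has the law of a Cox process directed by $ds\,\Lambda_s(dy)$.

The law of a Cox process determines that of its directing measure (Last and Penrose, 2017, Chapter 13). The directing measures constructed for different $t$ are therefore consistent in law. Kolmogorov's extension theorem gives a random measure on $(0,\infty)\times S$ that directs the whole sequence $(T_i,X_i)$. We recover $\Lambda_s$ as its left derivative in time, so (15) and (16) remain equal for every $t$.

The mass $|\Lambda_s|$ is nondecreasing and locally integrable, and hence finite. Also $H(\infty)=\infty$, because there are infinitely many points. Thus for each $v>0$ there is a unique $s$ with $H(s)=v$, and for this $s$ we define $P_v=\Lambda_s/|\Lambda_s|$.

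Given $\Lambda$, the points $(H(T_i),X_i)$ form a Poisson process with intensity $dv\,P_v(dy)$. The times $\Gamma_i=H(T_i)$ therefore form a unit Poisson process independent of $\Lambda$, and the $X_i$ are conditionally independent with laws $P_{\Gamma_i}$. This proves (b).

For the uniform process, $\xi$ stays at zero until it is killed at rate one. The measure $e^{\|w\|}\mathcal M_t$ gives unit mass to the constant path $1$, and mass $du$ to the paths $1_{(u,t]}$ for $0<u<t$. There are thus $\mathrm{Poisson}(\theta)$ initial atoms of unit weight, and further atoms arrive at rate $\theta$. The time change by $H$ gives the description in Section 4.2.

### C.2 Uniqueness and the posterior

Let $(P_v)$ be any dynamic prior. For bounded measurable $g_1,\ldots,g_k$, put

$$
F(s_1,\ldots,s_k)=\mathrm E\prod_l\int g_l\,dP_{s_l}.
$$

If $0=i_0<i_1<\cdots<i_k$ and $j_l=i_l-i_{l-1}-1$, then

$$
\mathrm E\prod_lg_l(X_{i_l})=\int_{(0,\infty)^k}F(v_1,v_1+v_2,\ldots,v_1+\cdots+v_k)\prod_l\frac{v_l^{j_l}e^{-v_l}}{j_l!}\,dv.
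$$

The function $F$ is bounded, and polynomials are dense in $L^2(e^{-\sum_lv_l}dv)$. The law of the observations therefore determines $F$ almost everywhere on ordered arguments. Permuting the $g_l$ determines it almost everywhere. This fixes all moment measures of $dv\,P_v(dx)$. They determine its law, because its mass on $(0,t]\times S$ is $t$.

For Theorem 4.2 we may now use the construction above. Given $\Lambda$, the first $n$ points have joint law $e^{-H(u_n)}\prod_i\Lambda_{u_i}(dy_i)\,du_i$. Their density weighted by $h(\Lambda_{T_n})$ is therefore (15), and hence (16), with $t=u_n$.

Dividing by the same expression with $h=1$ shows that $\Lambda_{T_n}$ has conditional law (7), given the observations and their times. This law does not involve the times, and $P_{\Gamma_n}=\Lambda_{T_n}/|\Lambda_{T_n}|$. This proves Theorem 4.2.

### C.3 Proof that (b) implies (c)

Given $\Gamma_{n+1}$, choose $N$ independent uniform times in $(0,\Gamma_{n+1})$. Draw an observation from $P_v$ at each of these times, and list the observations in time order. A uniform subset of $n$ of the times, once sorted, has the law of $(\Gamma_1,\ldots,\Gamma_n)$ and is independent of $(P_v)$. The ties among the $N$ observations give the required partition.

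### C.4 Proof that (c) implies (a)

Condition (c) involves no arrival times, so we use a long run of singletons as a clock. Fix $t>0$ and an odd integer $\ell=2d+1$. For a large integer $J$, put

$$
\lambda=e^{t\varphi(1)}>1,\qquad M=\lfloor\lambda J^2\rfloor\ge J^2+2J,\qquad n=M+\ell.
$$

Take a partition of $\{1,\ldots,N\}$ as in (c), and draw $n$ independent uniform indices. Call the first $M$ of them *markers* and the other $\ell$ *test items*. The *early window* is the open interval between the markers of ranks $J^2$ and $J^2+J$. The *late window* is the open interval between those of ranks $M-J$ and $M$.

For $0\le m\le\ell$, let $\mathcal E_m$ be the event that:

- the markers lie in distinct clusters;
- the test items all lie in one further cluster;
- the first $m$ test items fall in the early window and the others fall in the late window.

For a cluster $A$, let $x_A$ and $y_A$ be the numbers of its elements in the two windows, divided by $N$. Conditioning on the partition and the markers gives

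$$
\Pr(\mathcal E_m)=\mathrm E\Big[1_{\{\text{markers in distinct clusters}\}}\sum_{A\text{ without a marker}}x_A^m\,y_A^{\ell-m}\Big].
$$

Since $\ell=2d+1$, the matrices $(\Pr(\mathcal E_{i+j}))$ and $(\Pr(\mathcal E_{i+j+1}))$, with $0\le i,j\le d$, are positive semidefinite.

As $N\to\infty$ the indices are distinct with probability tending to one. By (c), $\Pr(\mathcal E_m)$ converges to the probability $z_m$ of the same event for $\Pi_n$ with uniformly assigned labels. The matrices $(z_{i+j})$ and $(z_{i+j+1})$ are thus positive semidefinite.

We compute $z_m$ as $J\to\infty$. Each window contains $J$ gaps between markers. The number of orderings of the $n$ labels that place the test items in the required windows is

$$
M!\ \prod_{i=0}^{m-1}(J+i)\prod_{i=0}^{\ell-m-1}(J+i)\ \sim\ M!\,J^\ell.
$$

By (2), each such ordering contributes $a_{M+1}c(\ell)/(n!\,D_0\cdots D_{n-1})$. After $k$ markers and $i$ test items have arrived, the normalizing constant is $g_k+\varphi(i)$, where $g_k=\theta+k\varphi(1)$.

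Let $i_k$ be the number of test items preceding the marker of rank $k+1$. Then $i_k=0$ for $k<J^2$, and $i_k=m$ for all but at most $2J$ of the values $J^2\le k<M$. Uniformly over the orderings,

$$
\sum_{k=0}^{M-1}\log\Big(1+\frac{\varphi(i_k)}{g_k}\Big)=\frac{\varphi(m)}{\varphi(1)}\log\lambda+O(1/J)=t\varphi(m)+O(1/J).
$$

The denominators belonging to the markers therefore have product asymptotic to $e^{t\varphi(m)}\prod_{k<M}g_k$. The denominator of each early test item is asymptotic to $\varphi(1)J^2$, and that of each late one to $\lambda\varphi(1)J^2$. It follows that

$$
z_m=C_J\,\lambda^me^{-t\varphi(m)}\,(1+o(1)),
$$

where $C_J>0$ does not depend on $m$.

Letting $J\to\infty$ shows that both Hankel matrices of the sequence $\lambda^me^{-t\varphi(m)}$ are positive semidefinite, for every $d$. By Stieltjes' theorem, it is the moment sequence of a measure on $[0,\infty)$. After rescaling,

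$$
e^{-t\varphi(m)}=\int y^m\,\omega_t(dy),\qquad m\ge0,
$$

for a probability measure $\omega_t$. Its moments are bounded, so it is carried by $[0,1]$.

As $t\downarrow0$, the $m$-th moment of $t^{-1}(1-y)\,\omega_t(dy)$ tends to $\varphi(m+1)-\varphi(m)$. These measures therefore converge weakly to a finite measure $\kappa$ on $[0,1]$, and summing the increments gives (5). Hence $\varphi$ agrees on the positive integers with the Bernstein function

$$
\kappa(\{0\})+\kappa(\{1\})\,s+\int_{(0,1)}(1-y^s)\,\frac{\kappa(dy)}{1-y}.
$$

This proves (a). ∎
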